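# Lower Bounds for Approximating Separating Committees of Sets in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Committee algorithm of Khachay and Poberii approximates a minimum affine separating committee of $m$ points in general position in $\mathbb Q^n$ within $O(m/n)$. Under an assumption on the structure of a minimum committee, its ratio is $O(\log m)$. We show that the second bound is nearly optimal among all algorithms: for every fixed $n\ge2$ there is $c>0$ such that the instances satisfying the assumption cannot be approximated in polynomial time within $c\log m/(\log\log m)^2$ unless $NP=RP$. We also show that the first bound is tight for this algorithm: without the assumption, it can return $\Omega(m/n)$ elements when 15 suffice, or 5 if $n\ge4$.

**Keywords:** polyhedral separability, committees, hardness of approximation, covering by lines.

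## 1. Introduction

The minimum affine separating committee (MASC) problem asks for a shortest sequence of affine functions whose majority vote separates two finite sets. Khachay and Poberii (2009) proved that it is NP-hard in every fixed dimension $n\ge2$, even for $m$ points in general position. Their Greedy Committee algorithm has ratio $O(m/n)$. The ratio becomes $O(\log m)$ under their Assumption 1: some minimum committee consists of one function and several pairs, and the two members of a pair never err at the same point. Later, Khachay (2015) improved the general ratio by a different algorithm based on multiplicative weights.

Under Assumption 1, the known lower bounds come from covering points by lines, through the reduction of Khachay and Poberii. That covering problem is APX-hard (Kumar *et al.*, 2000; Brodén *et al.*, 2001), and its greedy algorithm has logarithmic ratio (Dumitrescu and Jiang, 2015). A recent preprint (arXiv:2612.45013) shows that approximating it within any constant factor is NP-hard.

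We ask how far the two guarantees of Greedy Committee can be improved, and obtain the following answers.

1. In every fixed dimension $n\ge2$, the instances satisfying Assumption 1 have approximation threshold $\Omega(\log m/(\log\log m)^2)$ unless $NP=RP$ (Sections 3 and 4).
2. Without Assumption 1, the worst-case ratio of Greedy Committee is $\Theta(m/n)$, uniformly in $n\ge2$. The lower bound holds for every algorithm that builds its committee from such pairs (Section 5).

The reduction behind the first result is randomized and runs in polynomial, rather than quasi-polynomial, time. It exploits a feature of committees that ordinary covering lacks: a vertical line cannot separate two points with the same abscissa. This allows us to use point sets that are easily covered by vertical lines.

## 2. Definitions, Problems, and Known Results

We write $[N]=\{1,\dots,N\}$ and denote an arithmetic mean by $\operatorname{avg}$. Let $Z=A\cup B\subset\mathbb Q^n$, where $A\cap B=\emptyset$ and $|Z|=m>n$. The set $Z$ is in *general position* if any $n+1$ of its points are affinely independent. An affine function is *correct* at a point of $A$ if it is positive there, and at a point of $B$ if it is negative there.

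DEFINITION 1. A sequence of affine functions is a *committee* for $Z$ if more than half of its members are correct at each point of $Z$. The least length of a committee is denoted by $\operatorname{opt}(Z)$.

PROBLEM 1 (MASC-GP($n$)). Given $Z\subset\mathbb Q^n$ in general position, find a committee of length $\operatorname{opt}(Z)$.

DEFINITION 2. A committee $(f_0,f_1,\dots,f_{2l})$ is *paired* if, for every $j\in[l]$, at least one of $f_{2j-1},f_{2j}$ is correct at each point of $Z$.

Khachay and Poberii use the graph of maximal affinely separable subsets of $Z$, in which two subsets are adjacent when their union is $Z$. Enlarging the set on which each $f_i$ is correct to a maximal one turns our pairs into edges of that graph. Thus, for an inseparable $Z$, their **Assumption 1** holds exactly when some minimum committee is paired. Every committee of length at most 3 is paired.

**Theorem 1** (Khachay and Poberii, 2009). *Greedy Committee returns a paired committee and runs in polynomial time for fixed $n$. Its ratio is $O(m/n)$, and $O(\log m)$ under Assumption 1.*

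PROBLEM 2 (Covering by non-vertical lines). Given a finite $P\subset\mathbb Z^2$, find the least number $\operatorname{cov}(P)$ of non-vertical lines covering $P$.

We use the polylogarithmic case of the low-error PCP theorem with constantly many queries.

**Theorem 2** (Raz and Safra, 1997; Arora and Sudan, 2003; Dinur *et al.*, 2011). *There is a constant $r\ge2$ with the following property. For every constant $C$, a 3SAT formula of size $N_0$ can be transformed in polynomial time into a list of constraints, each on $r$ distinct variables over an alphabet of size $(\log N_0)^{O(1)}$. If the formula is satisfiable, all constraints can be satisfied. Otherwise, every assignment satisfies at most a fraction $(\log N_0)^{-C}$ of them.*

We also use the following form of the Chernoff bound. If $\xi$ is a sum of independent random variables with values in $[0,\omega]$, and $0<\varepsilon\le1$, then

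$$\Pr\big(|\min(\xi,1)-\min(\mathbb E\xi,1)|>\varepsilon\big)\le2e^{-\varepsilon^2/(3\omega)}.\tag{1}$$

## 3. The Covering Problem: Case of Non-Vertical Lines

**Theorem 3.** *There are a constant $c_0>0$ and a randomized polynomial-time algorithm that maps a 3SAT formula of sufficiently large size $N_0$ to a finite set $P\subset\mathbb Z_{\ge0}^2$ and a number $s_0\ge1$ such that, with probability at least $0.9$,*

1. *$\operatorname{cov}(P)\le s_0$ if the formula is satisfiable;*
2. *$\operatorname{cov}(P)\ge c_0s_0\log N_0/(\log\log N_0)^2$ otherwise.*

The proof draws on several known ideas. Decoding short lists of labels from a small cover goes back to Lund and Yannakakis (1994). Random subsets of grids were used for lower bounds on $\varepsilon$-nets by Balogh and Solymosi (2018); the optimal bound for lines is due to Hoshen and Samotij (2026). We also use dense models of sparse sets (Reingold *et al.*, 2008; Conlon and Gowers, 2016) and small fingerprints in the manner of Kleitman and Winston (1982).

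In this section, asymptotic notation refers to $N_0\to\infty$. Fix a prime $k=\Theta(\log N_0/(\log\log N_0)^2)$.

Apply Theorem 2 with $C=r+1$. Repeat the list so that it has at least $N_0$ constraints, and let $N$ be twice their number. If a variable $v$ occurs $g\ge1$ times in position $j$, let $c_j(v)$ be the least power of two that is at least $g$.

A *test* $e$ consists of a constraint and an integer $0\le t<\max_{j,v}c_j(v)$. Its $j$th *question* is $v_j(e)=(v,\ t\bmod c_j(v))$, where $v$ is the $j$th variable of the constraint. For each $j$ there are at most $N$ questions, which we identify with elements of $[N]$. Each occurs in at most a fraction $2/N$ of the tests. Let $\operatorname{Sat}(e)\subseteq\Sigma^r$ be the set of tuples satisfying the constraint. Adding unused letters, we assume that the alphabet is $\Sigma=\mathbb F_k^u$ with $u$ constant.

A *strategy* consists of maps $a_j\colon[N]\to\Sigma$, $j\in[r]$. It *passes* $e$ if $(a_j(v_j(e)))_j\in\operatorname{Sat}(e)$. For a satisfiable formula, some strategy passes all tests. For an unsatisfiable one, every strategy passes at most a fraction

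$$\delta=r^r(\log N_0)^{-r-1}=o(k^{-r}).$$

Indeed, for fixed $t$ a strategy gives $r$ assignments. If each variable takes its value from a random one of them, each passed constraint is satisfied with probability at least $r^{-r}$.

We first arrange the tests in the plane so that questions correspond to lines. Put $\rho=N^{-r}$, $\varepsilon=\rho/N$ and $L=\varepsilon^{-3r}$, and take a prime $M$ with $(r+1)L<M\le2(r+1)L$. Independently and uniformly, choose maps $\nu_j\colon\{0,\dots,M-1\}\to[N]$ and a test $e(z)$ for every $z\in\{0,\dots,L-1\}^2$. Define

$$K=\{z=(x,y)\colon\ \nu_j(y+jx)=v_j(e(z))\text{ for all }j\in[r]\}.$$

PROPOSITION 1. If the formula is unsatisfiable, the following hold with probability $1-o(1)$.

1. $|K|\ge\rho L^2/2$.
2. Every non-vertical line of $\mathbb F_M^2$ contains at most $4\rho L$ points of $K$.
3. For all maps $b_j\colon\{0,\dots,M-1\}\to\Sigma$, at most $2\delta\rho L^2$ points $z=(x,y)\in K$ satisfy $(b_j(y+jx))_j\in\operatorname{Sat}(e(z))$.

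*Proof.* Along a line of $\mathbb F_M^2$ on which no form $y+jx$ is constant, the grid points belong to $K$ independently with probability $\rho$. Along a line $y+jx=c$, conditionally on $\nu_j(c)$, they do so independently with probability at most $2\rho$. The Chernoff bound gives the second assertion and, applied to columns, the first.

For the third, let $\Phi((v_1,a_1),\dots,(v_r,a_r))$ be the fraction of all tests that have questions $v_1,\dots,v_r$ and accept $(a_1,\dots,a_r)$. For maps $f_j$ from $\{0,\dots,M-1\}$ to distributions on $[N]\times\Sigma$, put

$$F(f_1,\dots,f_r)=\sum_{0\le x,y<L}\mathbb E\,\Phi,$$

where the arguments of $\Phi$ are drawn independently from $f_j(y+jx)$. Apply Hoeffding's inequality to the choice of the tests $e(z)$, with a union bound over the $|\Sigma|^{rM}$ choices of $(b_j)$. With probability $1-o(1)$, the count in the third assertion is always at most $F(f_1,\dots,f_r)+\varepsilon L^2$, where $f_j(c)$ is concentrated at $(\nu_j(c),b_j(c))$.

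Call $f_j$ *uniform* if each $f_j(c)$ is the uniform distribution on the graph of some map $[N]\to\Sigma$. If all $f_j$ are uniform, each term of $F$ is at most $\delta\rho$. We make the maps uniform one at a time.

Fix $j$ and arbitrary maps $f_{j'}$, $j'\ne j$. Let

$$H(c,v,a)=\frac1L\sum_{y+jx=c}\mathbb E\,\Phi\in[0,1],$$

with the $j$th argument of $\Phi$ fixed to $(v,a)$. Select each pair $(j',c')$, $j'\ne j$, with probability $\theta=\varepsilon^3$, and record one draw from $f_{j'}(c')$. Estimate $H$ using only the points whose $r-1$ pairs were all selected, multiply by $\theta^{1-r}$, and truncate at 1. For fixed $(c,v,a)$ the summands are independent and at most $\theta^{1-r}/L=\theta$. By (1) and Markov's inequality, some record of at most $3r\theta M$ pairs gives an estimate $\widehat H$ with $\|\widehat H-H\|_\infty\le\varepsilon$.

There are $\exp(O(\varepsilon^3M\log M))=\exp(o(\varepsilon^2M))$ possible records. For each of them, the inequality

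$$\sum_c\max_a\widehat H(c,\nu_j(c),a)\le\sum_c\operatorname*{avg}_v\max_a\widehat H(c,v,a)+\varepsilon M$$

fails with probability at most $e^{-2\varepsilon^2M}$. Hence, with probability $1-o(1)$, it holds for every $j$ and every possible $H$, with $3\varepsilon M$ in place of $\varepsilon M$.

Choosing a maximizing $a$ for each $(c,v)$ now replaces $f_j$ by a uniform map and decreases $F$ by at most $3\varepsilon ML$. The count is therefore at most $\delta\rho L^2+3r\varepsilon ML+\varepsilon L^2\le2\delta\rho L^2$. ∎

Next we replace each point of $K$ by a grid. Put

$$R=k^{u+1},\qquad\Psi=\ln(1+|\Sigma|^r),\qquad d=\lceil32kr\Psi\rceil,\qquad\eta=k^{-(u+r+4)},\qquad\beta=32(r+1),$$

$$X=\eta^{-(7d+12r+4)},\qquad Y=2dMX,\qquad D=2MY.$$

Since $\log X=O(k\log^2k)=O(\log N_0)$, all these numbers are polynomially bounded. Moreover,

$$\eta\,(dR+d^2+dk^r+\log N_0)=o(1).\tag{2}$$

Let

$$\Omega=\{(x_0+M\xi,\ y_0+M\upsilon)\colon\ (x_0,y_0)\in K,\ 0\le\xi<X,\ 0\le\upsilon<Y\},$$

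where $\xi,\upsilon$ are integers. A point $z\in\Omega$ inherits the test $e(z)$ of $(x_0,y_0)$.

For $i\in[d]$ and $j\in[r]$, let $\Lambda_{ij}$ consist of the $D$ lines $y+(j+iM)x=c$ with $c\in\{0,\dots,D-1\}$. The *question* of such a line is $\nu_j(c\bmod M)$. On $\Omega$ we have

$$y+(j+iM)x=y_0+jx_0+M(\upsilon+ix+j\xi).\tag{3}$$

Thus every $z\in\Omega$ lies on exactly one line $\lambda_{ij}(z)\in\Lambda_{ij}$, and the question of this line is $v_j(e(z))$.

Put $\Lambda_i=\bigcup_j\Lambda_{ij}$. For a labelling $b\colon\Lambda_i\to\Sigma$, let $\operatorname{Acc}(b)$ be the set of $z\in\Omega$ with $(b(\lambda_{ij}(z)))_j\in\operatorname{Sat}(e(z))$.

PROPOSITION 2. Suppose that the conclusions of Proposition 1 hold, and let $\mu_0$ be the uniform probability measure on $\Omega$. Then $\mu_0(\ell)\le\beta/D$ for every non-vertical line $\ell$, and $\mu_0(\operatorname{Acc}(b))\le8\delta$ for every labelling $b$ of any $\Lambda_i$.

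*Proof.* The integer points of $\ell$ reduce modulo $M$ into a line of $\mathbb F_M^2$, and they have distinct abscissae. So $\ell$ contains at most $X$ points of $\Omega$ if the reduced line is vertical, and at most $4\rho LX$ otherwise. Hence $\mu_0(\ell)\le8/(LY)\le\beta/D$.

Fix $\xi$ and $\upsilon+ix$; there are at most $2XY$ choices. At most one point with these values lies over each $(x_0,y_0)\in K$. By (3), its $j$th line depends only on $y_0+jx_0$. Proposition 1 gives $|\operatorname{Acc}(b)|\le4\delta\rho L^2XY\le8\delta|\Omega|$. ∎

A *mark* is a pair $\alpha=(h,c)\in\mathbb F_k^u\times\mathbb F_k$, so there are $R$ marks. For $a\in\Sigma$, write $a\in\alpha$ if $\langle h,a\rangle=c$. For a uniformly random mark, the events $a\in\alpha$ have probability $1/k$ and are pairwise independent.

Independently, give each line of each $\Lambda_{ij}$ at most one mark, every mark having probability $\eta$. The output set is

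$$P=\{z\in\Omega\colon\text{ for every }(a_1,\dots,a_r)\in\operatorname{Sat}(e(z)),\text{ some }\lambda_{ij}(z)\text{ has a mark containing }a_j\}.$$

Its analysis needs one more fact about random sets.

PROPOSITION 3. Let $\eta$ be small and $|\Lambda|=D\ge\eta^{-10}$. Let $\mathcal G$ be a family of at most $\exp(\eta^{10}D)$ functions $\Lambda\to[0,1]$ that includes the constant 1. Let $S\subseteq\Lambda$ contain each element independently with probability $\eta$. With probability $1-\exp(-\Omega(\eta^3D))$, for every $S'\subseteq S$ there are $T\subseteq S'$ and $\varphi\colon\Lambda\to[0,1]$ such that

$$\Big|\eta^{-6}\sum_Tg-\sum_\Lambda\varphi g\Big|\le\eta D\qquad(g\in\mathcal G),\tag{4}$$

$$\eta^{-6}|T|\ge(1-\eta)D-|S\setminus S'|/\eta.\tag{5}$$

*Proof.* Let $\mathcal G^*$ consist of the averages of $J=\lceil144/\eta^2\rceil$ functions from $\pm\mathcal G$. It has $\exp(O(\eta^8D))$ members. Write $g_+=\max(g,0)$. By the Chernoff bound, with the stated probability,

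$$\Big|\eta^{-1}\sum_Sg_+-\sum_\Lambda g_+\Big|\le\eta D/4\qquad(g\in\mathcal G^*).$$

In particular, $|S|/\eta$ is within $\eta D/4$ of $D$.

Let $g$ be any convex combination of $\pm\mathcal G$. Sampling $J$ of its terms gives $g^*\in\mathcal G^*$ with $\mathbb E|g-g^*|\le J^{-1/2}$ at every element. Thus some $g^*$ satisfies $\eta^{-1}\sum_S|g-g^*|+\sum_\Lambda|g-g^*|\le\eta D/4$. Consequently,

$$\eta^{-1}\sum_{S'}g\le\sum_\Lambda g_++\eta D/2=\max_{\varphi\colon\Lambda\to[0,1]}\sum_\Lambda\varphi g+\eta D/2.$$

By the minimax theorem, one $\varphi$ serves all such $g$. It satisfies $|\eta^{-1}\sum_{S'}g-\sum_\Lambda\varphi g|\le\eta D/2$ for $g\in\mathcal G$.

Keep each element of $S'$ in $T$ with probability $\eta^5$. For each $g\in\mathcal G$, the inequality $|\eta^{-6}\sum_Tg-\eta^{-1}\sum_{S'}g|\le\eta D/2$ fails with probability $\exp(-\Omega(\eta^8D))$. Some $T$ therefore satisfies all these inequalities. This gives (4), and $g=1$ gives (5). ∎

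*Proof of Theorem 3.* Put $W=d\eta RD$ and $s_0=10rW/k$.

**1. Satisfiable formulas.** Take a strategy $(a_j)$ passing all tests. Select a line of $\Lambda_{ij}$ if its mark contains the answer of $a_j$ to its question. By the definition of $P$, the selected lines cover $P$. Their expected number is $rW/k$, and Markov's inequality applies.

From now on, the formula is unsatisfiable and the conclusions of Proposition 1 hold. We prove that $\operatorname{cov}(P)>W/(100\beta)$ with probability $1-o(1)$, which suffices. The idea is to move $\mu_0$, in $d$ rounds, towards marked lines that a small cover has omitted, while every line of the cover keeps a small measure.

**2. States.** Put $\zeta=8\beta\eta$ and $U=2\beta/D$. For a function $h$ on $\Omega$, write $\mu(h)=\sum_z\mu(z)h(z)$.

A *state after round $i$* consists of sets $T_{i'j\alpha}\subseteq\Lambda_{i'j}$, for $i'\le i$, $j\in[r]$ and all marks $\alpha$, together with a nonnegative measure $\mu$ on $\Omega$. The lines of these sets are called *taken*. We require that

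- (a) $\mu(z)\le\eta^{-7i}/|\Omega|$ for every $z$;
- (b) $\mu(\ell)\le(1+i/d)\beta/D\le U$ for every non-vertical line $\ell$ that is not taken;
- (c) $\mu(\operatorname{Acc}(b))\le8\delta+i\zeta$ for every labelling $b$ of any $\Lambda_{i'}$ with $i'>i$;
- (d) $\mu(\Omega)\ge1-4id\zeta$.

By Proposition 2, $\mu_0$ is a state after round 0. In parts 3 and 4 we construct a tree of states with this root. *The tree does not depend on the random marks.*

In a given state, a tuple $a\in\operatorname{Sat}(e(z))$ is *alive at $z$* unless $\lambda_{i'j}(z)\in T_{i'j\alpha}$ and $a_j\in\alpha$ for some $i',j,\alpha$. Put

$$\psi(z)=\Psi^{-1}\ln(1+\text{the number of tuples alive at }z)\in[0,1].$$

Let $\Delta_{j\alpha}(z)$ be the fraction of the tuples alive at $z$ that have $a_j\in\alpha$, or 0 if none is alive.

**3. A small family of functions.** Fix a state after round $i-1$, with measure $\mu$, and fix $j$. For $\lambda\in\Lambda_{ij}$, define

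$$g_h(\lambda)=\frac1U\sum_{z\in\lambda}\mu(z)h(z),\qquad g_{\mathcal C}(\lambda)=\min\Big\{1,\ \frac1U\sum_{\ell\in\mathcal C\setminus\{\lambda\}}\mu(\ell\cap\lambda)\Big\}.$$

Here $h\colon\Omega\to[0,1]$, and $\mathcal C$ is any set of at most $D$ lines, each containing at least two points of $\Omega$. By (b), both functions take values in $[0,1]$. We identify sets with their indicators.

We claim that there is a family $\mathcal G_j$ of at most $\exp(\eta^{10}D)$ functions $\Lambda_{ij}\to[0,1]$ such that

- $\mathcal G_j$ contains $1$, $g_\Omega$, $g_\psi$ and every $g_{\Delta_{j\alpha}}$;
- every $g_{\mathcal C}$, and every $g_{\operatorname{Acc}(b)}$ for a labelling $b$ of some $\Lambda_{i'}$ with $i'>i$, is within uniform distance $\eta$ of a member of $\mathcal G_j$.

Since $|K|\ge2M$, we have $|\Omega|\ge DX$. So (a) gives $\mu(z)/U\le\eta^{12r+4}$.

To estimate $g_{\mathcal C}$, sample the lines of $\mathcal C$ with probability $\eta^{12}$. To estimate $g_{\operatorname{Acc}(b)}$, sample the lines of $\Lambda_{i'}$ with the same probability, record their labels, and use only the points whose $r$ lines were all sampled. In both cases, rescale and truncate at 1.

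For fixed $\lambda$, the summands are independent and at most $\eta^4$, because another line meets $\lambda$ at most once. By (1), (2) and Markov's inequality, some sample of at most $3r\eta^{12}D$ lines has error at most $\eta$ at every $\lambda$. There are $\exp(O(\eta^{12}D\log N_0))$ possible labelled samples, which proves the claim.

**4. Children of a state.** The state has one child for each choice of sets $T_{ij\alpha}\subseteq\Lambda_{ij}$ such that every $T_{ij\alpha}$ satisfies (4), for $\mathcal G_j$, with some function $\varphi(\cdot,\alpha)\colon\Lambda_{ij}\to[0,1]$. Fix such functions for each child, and put

$$w(\lambda)=1+\operatorname*{avg}_\alpha\big(\eta^{-6}\mathbf 1[\lambda\in T_{ij\alpha}]-\varphi(\lambda,\alpha)\big),\qquad\mu'(z)=\mu(z)\operatorname*{avg}_jw(\lambda_{ij}(z)).$$

Then $0\le w\le\eta^{-7}$, and $w\le1$ on lines that are not taken. Also $\sum_{\Lambda_{ij}}w\le(1+\eta)D$. Hence (4) implies

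$$U\Big|\sum_{\Lambda_{ij}}(w-1)g\Big|\le4\eta DU=\zeta\tag{6}$$

for every $g$ within uniform distance $\eta$ of $\mathcal G_j$. In particular, $|\mu'(h)-\mu(h)|\le\zeta$ when $h$ is $\Omega$, $\psi$, or $\operatorname{Acc}(b)$ for a later round. So $\mu'$ satisfies (a) and (c).

To restore (b), repeat the following operation, using a fixed rule of choice. If a non-vertical line that is not taken has measure greater than $(1+i/d)\beta/D$, set the measure to zero on that line. By the bound (a) on single points, such a line contains at least two points of $\Omega$.

Let $\mathcal C$ consist of the first $p$ lines treated, where $1\le p\le D$, and let $V$ be their union. For each $j$, the inequality $w\le1$ on $\mathcal C$ and (6) give

$$\sum_{\lambda\in\Lambda_{ij}}w(\lambda)\mu(\lambda\cap V)\le\sum_{\lambda\in\mathcal C\cap\Lambda_{ij}}\mu(\lambda)+U\sum_{\Lambda_{ij}}wg_{\mathcal C}\le\sum_{\ell\in\mathcal C}\mu(\ell)+\zeta.$$

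Therefore

$$p\Big(1+\frac id\Big)\frac\beta D<\mu'(V)\le p\Big(1+\frac{i-1}d\Big)\frac\beta D+\zeta,$$

and so $p<8d\eta D<D$. The procedure thus stops before $D$ steps and removes measure at most $(2d+1)\zeta$. The resulting measure satisfies (a)–(d), and we assign it to the child.

**5. A branch avoiding the cover.** By (4) with $g=1$, each $T_{ij\alpha}$ has at most $2\eta^6D$ lines. By (2), the whole tree has at most $\exp(\eta^4D)$ states.

Let $S_{ij\alpha}$ be the set of lines in $\Lambda_{ij}$ with mark $\alpha$. By a union bound, with probability $1-o(1)$ the conclusion of Proposition 3 holds for every $S_{ij\alpha}$ and the family $\mathcal G_j$ of every state after round $i-1$. Assume this event.

Suppose that $P$ has a cover $\mathcal L$ by at most $W/(100\beta)$ non-vertical lines. Descend the tree, choosing each $T_{ij\alpha}$ by Proposition 3 with $S'=S_{ij\alpha}\setminus\mathcal L$. On this branch no line of $\mathcal L$ is taken. A point at which no tuple is alive belongs to $P$, and hence lies on a line of $\mathcal L$. At every stage, such points therefore have measure at most

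$$|\mathcal L|\,U\le d\eta R/50=o(1).\tag{7}$$

**6. Progress in one round.** Let $\mu,\psi$ belong to the state before round $i$ on this branch, and $\mu^+,\psi^+$ to the state after it. If $\lambda_{ij}(z)\in T_{ij\alpha}$, then

$$\psi(z)-\psi^+(z)\ge\Delta_{j\alpha}(z)/(2\Psi),$$

since $\ln(1+t)-\ln(1+t-\Delta t)\ge\Delta/2$ for $t\ge1$ and $0\le\Delta\le1$. Also $w(\lambda)\ge\operatorname{avg}_\alpha\eta^{-6}\mathbf 1[\lambda\in T_{ij\alpha}]$. Applying (4) to $g_{\Delta_{j\alpha}}$ and (6) to $g_\psi$, we obtain

$$\mu^+(\psi^+)\le\mu'(\psi^+)\le\mu(\psi)+2\zeta-\frac{\mu(\pi)}{2\Psi},\qquad\pi(z)=\operatorname*{avg}_{j,\alpha}\varphi(\lambda_{ij}(z),\alpha)\Delta_{j\alpha}(z)\ge0.\tag{8}$$

At least $d/2$ rounds satisfy $|\mathcal L\cap\Lambda_i|\le\eta RD/(50\beta)$. Consider one of them. By (4) and (5),

$$\sum_{\lambda\in\Lambda_i}\operatorname*{avg}_\alpha(1-\varphi(\lambda,\alpha))\le2r\eta D+\frac{|\mathcal L\cap\Lambda_i|}{\eta R}\le\Big(2r\eta+\frac1{50\beta}\Big)D.$$

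Call $\lambda\in\Lambda_i$ *heavy* if its term in this sum exceeds $1/4$. By (b), the heavy lines have total measure at most $0.16+o(1)$.

For a line $\lambda$ that is not heavy, put

$$\operatorname{List}(\lambda)=\Big\{a\in\Sigma\colon\ \operatorname*{avg}_\alpha\varphi(\lambda,\alpha)\mathbf 1[a\in\alpha]<\frac1{2k}\Big\}.$$

Under the uniform measure on marks, the functions $\mathbf 1[a\in\alpha]-1/k$ are orthogonal and have squared norm at most $1/k$. For $a\in\operatorname{List}(\lambda)$, the inner product of such a function with $1-\varphi(\lambda,\cdot)$ exceeds $1/(4k)$. The squared norm of $1-\varphi(\lambda,\cdot)$ is at most $1/4$. Bessel's inequality gives $|\operatorname{List}(\lambda)|\le4k$.

Call $z$ *consistent* if none of its lines in $\Lambda_i$ is heavy and $\operatorname{Sat}(e(z))$ meets $\prod_j\operatorname{List}(\lambda_{ij}(z))$. Label each line by a random member of its list, or arbitrarily if the line is heavy or the list is empty. A consistent point is accepted with probability at least $(4k)^{-r}$. By (c) and (2), the consistent points have measure at most $(4k)^r(8\delta+d\zeta)=o(1)$.

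Together with (d) and (7), this leaves measure at least $1/2$ on points that lie on no heavy line, are not consistent, and have an alive tuple. At such a point, every alive tuple has a coordinate outside the corresponding list. Hence $\pi(z)\ge1/(2kr)$ there, and $\mu(\pi)\ge1/(4kr)$.

Initially $\mu_0(\psi)\le1$. Summing (8) over all rounds, we find that the final value of $\mu(\psi)$ is at most

$$1+2d\zeta-\frac d{16kr\Psi}\le-1+o(1).$$

This is impossible, so the cover $\mathcal L$ does not exist. ∎

REMARK 1. The set $\Omega$ is covered by $LX=o(s_0)$ vertical lines. Thus the construction gives no lower bound for ordinary covering by lines.

## 4. The MASC Problem: Case of Assumption 1

We adapt the four-point construction of Khachay and Poberii (2009, Theorem 6). Bending the columns of $P$ slightly makes vertical lines useless. The optimum has to be determined exactly, since Assumption 1 concerns minimum committees.

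PROPOSITION 4. From a nonempty finite $P\subset\mathbb Z_{\ge0}^2$ one can construct in polynomial time a set $Z\subset\mathbb Q^2$ in general position that satisfies Assumption 1 and has $\operatorname{opt}(Z)=2s+1\le|Z|$, where $\operatorname{cov}(P)\le s\le2\operatorname{cov}(P)$.

*Proof.* 1. Let $P\subset[0,H]^2$ with an integer $H\ge1$. Put $P^*=P\cup(P+(2H,5H^2))$ and $s=\operatorname{cov}(P^*)$. Then $\operatorname{cov}(P)\le s\le2\operatorname{cov}(P)$. A line meeting both copies is non-vertical and has slope greater than $H$, so it contains only two points of $P^*$.

Call a subset of $P^*$ a *block* if it has at most two points or lies on a non-vertical line. We claim that a partition of $P^*$ into $s'$ blocks has $s'\ge s$. Blocks with at least three points lie within one copy. One of the copies therefore has $l$ such blocks and $t$ remaining points, with $2l+t\le s'$. Take the lines of these blocks, their translates to the other copy, and the $t$ lines joining the remaining points to their twins. This is a non-vertical cover of $P^*$, which proves the claim.

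2. Put $G=6H^2$, $\kappa=1/(100G^2)$ and $\gamma=\kappa/(100G^3)$. For $p=(x,y)\in P^*$, let

$$x^+=x+\gamma y^2,\qquad x^-=x+\gamma(y^2+\tfrac12),$$

and place $a_p^\pm=(x^\pm,y)$ in $A$ and $b_p^\pm=(x^\pm,y\pm\kappa)$ in $B$. No three of these points share an abscissa. We can therefore raise them one at a time, each by at most $\kappa/8$, so that no three are collinear. At each step only polynomially many heights are forbidden.

3. Cover $P^*$ by $s$ lines $y=cx+c'$, each either passing through two points of $P^*$ or horizontal. For such a line put $h=y-cx-c'$. We have $|c|\le G$, and $|h|\ge1/G$ at the points of $P^*$ off the line. Hence $|h|\le\kappa/4$ at $a_p^\pm$ when $p$ is on the line, and $|h|\ge3\kappa/4$ at all other points of $Z$.

The two functions $\kappa/2\pm h$ are thus both positive at the former points and have opposite signs at the latter. These $s$ pairs and the constant $-1$ form a paired committee of length $2s+1\le4|P^*|=|Z|$.

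4. Fix a sign, and suppose that a line meets the segments $[a_p^\pm,b_p^\pm]$ of this sign for three points $p=(x_i,y_i)$. The three intersection points are collinear. The integer determinant with rows $(1,x_i,y_i)$ therefore has absolute value at most $18G\kappa<1$, so the points $p$ are collinear too.

If the $x_i$ were equal, the determinant with rows $(1,y_i^2,y_i+t_i)$ would vanish for some $|t_i|\le2\kappa$. But it differs from a nonzero integer by at most $12G^2\kappa<1$. Thus the points $p$ whose segments of one sign meet a given line form a block.

In any committee, some member is correct at both $a_p^+$ and $b_p^+$. Its zero line meets their segment, and its coefficient of $y$ is negative. By part 1, at least $s$ members have a negative coefficient of $y$. The other segments show likewise that at least $s$ members have a positive one. So every committee has length at least $2s$. Deleting a member from a committee of even length leaves a committee, and hence $\operatorname{opt}(Z)=2s+1$. ∎

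PROPOSITION 5. Fix $n\ge2$. Let $Z\subset\mathbb Q^n$ be in general position, satisfy Assumption 1, and have $\operatorname{opt}(Z)\le m=|Z|$. One can construct in polynomial time a set $Z'\subset\mathbb Q^{n+1}$ with these three properties and the same optimum.

*Proof.* Scale $Z$ into the unit ball. Choose a rational $0<\kappa\le0.1$, of polynomial bit length, such that moving the points by at most $5\kappa$ preserves the orientations of all simplices. By Kirchberger's theorem and Cramer's rule, such moves preserve the family of strictly separable bipartitions. In particular, the two convex hulls of a nontrivial separable bipartition are more than $5\kappa$ apart.

Take the copies $Z\times\{h\}$, $h\in[m+1]$. Obtain $Z'$ by moving their points, one at a time and by at most $\kappa$, into general position.

The members of a paired minimum committee for $Z$ can be chosen with their zero sets farther than $\kappa$ from $Z$. Regarded as functions independent of the last coordinate, they form a paired committee for $Z'$.

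Conversely, consider a nonconstant function $f(z,h)=\langle c,z\rangle+c'h+c''$. If $\|c\|\ge|c'|/4$, the effect of the last coordinate of each perturbation can be reproduced by a further move of at most $4\kappa$ along $c$. Then the positive points of $f$ in each copy define a separable bipartition of $Z$. If $\|c\|<|c'|/4$, then $|f-c'h-c''|<|c'|/2$ on copy $h$, so $f$ has constant sign on every copy except at most one.

A committee for $Z'$ of length at most $m$ therefore has a copy on which all its members define separable bipartitions of $Z$. This gives a committee for $Z$ of the same length. ∎

**Theorem 4.** *For every fixed $n\ge2$ there is $c>0$ such that, unless $NP=RP$, no polynomial-time algorithm for MASC-GP($n$) achieves ratio $c\log m/(\log\log m)^2$ on all sufficiently large instances satisfying Assumption 1.*

*Proof.* Apply Theorem 3 to a formula, and accept at once if $P$ is empty. Otherwise, apply Proposition 4 once and Proposition 5 a further $n-2$ times. The resulting instance satisfies Assumption 1 and has $m\le N_0^{O(1)}$ points.

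With probability at least $0.9$, its optimum is at most $5s_0$ for a satisfiable formula, and at least $2c_0s_0\log N_0/(\log\log N_0)^2$ for an unsatisfiable one. If $c$ is small enough, the assumed algorithm distinguishes these cases; instances with bounded $m$ are solved by enumeration. Hence $NP\subseteq BPP$, which implies $NP=RP$. ∎

## 5. The Greedy Algorithm: Worst Case

We now drop Assumption 1. The examples use rapidly growing coordinates, a device familiar from Bukh *et al.* (2011).

Put $s_i=25^i$. For a nonzero vector $c=(c_0,\dots,c_n)$, call $i$ *regular* if one of the numbers $|c_j|s_i^j$ is at least twice the sum of the others. The corresponding $j$ is called *dominant*.

PROPOSITION 6. At most $n$ indices $i$ are not regular for $c$. Suppose that $i$ is regular with dominant $j$, that $\sigma\in\{-1,0,1\}^{n+1}$ has $\sigma_j\ne0$, and that $\|\sigma'-\sigma\|_\infty\le0.1$. Then $\sum_hc_h\sigma'_hs_i^h$ has the sign of $c_j\sigma_j$.

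*Proof.* The function $t\mapsto\max_h(\ln|c_h|+ht)$ has at most $n$ breakpoints. Each is at distance less than $\ln5$ from at most one $\ln s_i$. For every other $i$, a single index $j$ attains the maximum throughout $[\ln s_i-\ln5,\ \ln s_i+\ln5]$. Thus $|c_h|s_i^h\le5^{-|h-j|}|c_j|s_i^j$ for all $h$, and $i$ is regular. The last assertion follows from $0.9>1.1/2$. ∎

**Theorem 5.** *Let $t>3n$ be an integer.*

1. *For $n\ge2$, there is a set of $12t$ points in general position in $\mathbb Q^n$ with optimum at most 15, for which every paired committee has length at least $t/(3n)$.*
2. *For $n\ge4$, there is a set of $10t$ points in general position in $\mathbb Q^n$ with optimum 5, for which every paired committee has length at least $t/n$.*

*Proof.* We may assume that no committee member is identically zero.

1. Identify $\mathbb R^n$ with the hyperplane $x_0+\dots+x_n=1$, so that affine functions become linear forms. Let $a_i$, $i\in[t]$, be the point proportional to $(1,s_i,\dots,s_i^n)$. For $h\in\{0,1,2\}$, obtain $b_{ih}$ by setting the coordinates of $a_i$ with indices congruent to $h$ modulo 3 to zero, and normalizing.

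Take the translates of these $4t$ points by $-v$, $0$ and $v$, where $v=(3,3,-6,0,\dots,0)$. In the two outer copies, put the points $a_i$ in $A$ and the points $b_{ih}$ in $B$. Reverse the labels in the middle copy.

Let $S_h$ be the sum of the coordinates with indices congruent to $h$ modulo 3. For small $\varepsilon>0$, consider the three functions $S_h-\varepsilon$. The sum of their signs is 3 at $a_i$ and 1 at $b_{ih}$. It is 1 on the translates by $v$ and $2v$, and $-1$ on those by $-v$ and $-2v$.

Take the translate of this triple for each copy, negating the middle one. The total vote is 3 at $a_i$ and 1 at $b_{ih}$ in the outer copies, and $-3$ and $-1$ respectively in the middle copy. Add each of $S_0+1$, $2-S_0$ and $-1$ twice. These six functions contribute $-2$, $2$, $-2$ on the three copies, and we obtain a committee of length 15.

Move the points slightly into general position. If the move is small enough, the committee remains valid and Proposition 6 applies within each copy. Moreover, no affine function is then correct at all three copies of $a_i$ for $n+1$ indices $i$. Otherwise, a limit of normalized functions would give $f\ne0$ with $f(a_i\pm v)\ge0\ge f(a_i)$ for these indices. This forces $f(a_i)=0$ at $n+1$ affinely independent points, which is impossible.

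Suppose that a paired committee has length less than $t/(3n)$. Then there is an index $i$ such that $f_0$ errs at a copy of $a_i$, and $i$ is regular for every other member in each of the three copies. Both members of some pair must be correct at that copy of $a_i$. By Proposition 6, each of them keeps its sign at two of the three points $b_{ih}$ in the same copy. So both keep it at a common $b_{ih}$, which has the opposite label. This contradicts Definition 2.

2. For $i\in[t]$ and each of the ten vectors $\sigma=(\sigma_0,\dots,\sigma_4)\in\{-1,1\}^5$ with exactly two negative entries, put $z_j=\sigma_{j\bmod5}\,s_i^j$ for $0\le j\le n$. Place the point $(z_1,\dots,z_n)/z_0$ in $A$ if $z_0>0$, and in $B$ otherwise. The function $c_0+\sum_jc_jx_j$ is correct at this point exactly when $\langle c,z\rangle>0$. Hence $1,x_1,\dots,x_4$ form a committee. Move the points slightly into general position.

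A paired committee of length less than $t/n$ has an index $i$ that is regular for all its members. On the ten points with this index, each member is correct exactly when one coordinate of $\sigma$ has a prescribed sign. Two such conditions fail together at one of the ten points unless they are opposite. Every pair therefore supplies exactly one correct vote at each of these points. The vote then fails at a point where $f_0$ errs, and such a point exists.

Finally, $t/n>3$, so there is no committee of length at most 3. A minimum committee has odd length, and the optimum is 5. ∎

COROLLARY 1. The worst-case ratio of Greedy Committee is $\Theta(m/n)$, with constants independent of $n\ge2$. On the sets of Theorem 5, every algorithm that returns a paired committee has ratio at least $m/(540n)$ in the first case and $m/(50n)$ in the second.

REMARK 2. The optimum 5 in Theorem 5 is the least possible, because shorter minimum committees are always paired.

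## 6. Conclusions

Table 1 compares the guarantees of Khachay and Poberii (2009) with the lower bounds proved above.

**Table 1.** Bounds for MASC-GP($n$), $n\ge2$ (new results in bold)

| Instances | Algorithms | Lower bound on the ratio | Ratio of Greedy Committee |
|---|---|---|---|
| Assumption 1, fixed $n$ | All polynomial-time algorithms | **$\Omega(\log m/(\log\log m)^2)$, unless $NP=RP$** | $O(\log m)$ |
| All | Those returning paired committees | **$\Omega(m/n)$** | $O(m/n)$ |

Under Assumption 1, no polynomial-time algorithm improves the logarithmic guarantee by more than a factor $O((\log\log m)^2)$ unless $NP=RP$. Without the assumption, any improvement in the order of the ratio requires committees that are not paired. It remains open whether the factor $(\log\log m)^2$ can be removed and whether the reduction can be made deterministic.
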